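# Reserve Curves for Coupled Leakage Queues: Near-Optimal Control and Dimensioning of Hybrid Energy Storage with Self-discharge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid energy storage pairs stores that deliver high power but lose charge quickly with stores that hold charge well but deliver it slowly. We determine how reliable such a system can be without foresight. The model is a cascade of $N$ leakage queues with arbitrary capacities and limited discharge power, whose leakage ratios do not increase with distance from the load. Charging is lossless and not rate-limited. The net charge is bounded and i.i.d., has positive mean, and has deficits that can exceed the first power limit. We show that the least underflow probability is $e^{-v^*}$, up to factors polynomial in $v^*$, where $v^*$ is obtained from an explicit system of $N$ differential equations. The bounds are non-asymptotic, uniform in the capacities and leakage ratios, and attained by an explicit policy. The same equations give the reliability floor that no capacity can overcome. When leakier stores cost at least as much per unit of capacity, they also give the cheapest capacities for a prescribed exponent. These two results also hold for stores on a common bus whose total power covers the peak deficit. The exponent extends to finite-state Markov inputs and is unchanged by forecasts with a fixed horizon. In a two-store example, unlimited foresight raises it by an arbitrarily large factor.

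## I. Introduction

No storage technology is good at everything. Flywheels and supercapacitors supply high power, but can lose much of their charge in a day. Bulk storage retains energy for months, but releases it slowly. A hybrid system combines them, and its controller must decide where the energy is kept. Energy in a fast store leaks away. Energy in a slow store may be out of reach when a deficit arrives.

Raeis, Burchard, and Liebeherr [1] introduced the *leakage queue* as a model of one store with self-discharge. They identified a capacity-dominated and a leakage-dominated regime, and observed that in the latter additional capacity no longer reduces underflow. They ended by asking how such effects should inform the design and control of storage.

With several stores this becomes a control problem. Reserves held in a fast store against a sudden deficit create a permanent drain, and that drain makes the whole system more vulnerable to a long, mild deficit. How much should each store hold? How reliable can the system be? Which capacities should be bought?

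We answer these questions with one object, the *reserve curve*. For a bounded net charge with positive mean, and under the assumptions of Section III, our findings are as follows.

- For i.i.d. net charge and a cascade with any capacities, the least underflow probability of a causal policy is $e^{-v^*}$ up to factors polynomial in $v^*$. Here $v^*$ is the level at which the curve ends (Theorem 1).
- For a class of dependent inputs that includes finite Markov chains, the logarithm of this probability is asymptotic to $-v^*$, also with forecasts of fixed horizon (Theorem 2).
- For a cascade or a common bus, one capacity vector is the cheapest way to reach a given exponent, for all prices that are ordered like the leakage ratios (Corollary 1).
- With unequal leakage ratios, unlimited foresight can multiply the exponent by an arbitrarily large factor (Theorem 3).

As in [1], the model is deliberately spare. It has self-discharge, capacities, and discharge limits, but no conversion losses or charging limits. Adding these restricts the controller, so our lower bounds remain valid, but our upper bounds need not.

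Section II reviews related work. Section III presents the model and the main theorem, which is proved in Section IV. Section V treats dependent inputs, Section VI treats dimensioning and forecasts, and Section VII concludes.

## II. Related Work

For one leaky store, [1] and its journal version [2] give Gaussian approximations and martingale bounds in the tradition of Kingman [3]. Without leakage, Deulkar, Nair, and Kulkarni [4] obtain the exponential decay of the loss-of-load probability for Markov inputs. The idea of integrating a state-dependent decay rate is due to Asmussen and Nielsen [5] in risk theory. Our formula for $N=1$ is of that type, and our contribution concerns $N\ge2$.

For several stores without leakage, equalizing the remaining discharge durations minimizes unserved energy during a shortfall [6], [7]. With recharging, Zachary et al. [7] prove optimality under additional conditions. Zachary [8] develops approximate value functions for scheduling and dimensioning, and Hanser [9] compares dispatch rules on weather data. Our bus policy is also an equalization rule, with durations replaced by levels on the reserve curve. To our knowledge, the optimal reliability of power-limited stores with unequal self-discharge has not been determined before.

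We borrow three further ideas. Cumulative store contents are the echelon stocks of Clark and Scarf [10], whose shortage asymptotics in capacitated systems were studied by Glasserman [11]. Protecting the queue closest to failure is optimal in the large-deviations sense for several scheduling problems without leakage [12], [13]. Following the required energy backward in time is a form of Siegmund duality [14]. Large-deviations control of queues generally leads to a differential game [15]. We work directly with the stochastic system and do not use that theory.

## III. A Queueing Model for Hybrid Storage with Self-Discharge

### A. Dynamics

There are $N$ stores, with capacities $C_i\in(0,\infty]$ and leakage ratios
$$1>\gamma_1\ge\dots\ge\gamma_N\ge0,\qquad \bar\gamma_i=1-\gamma_i .$$
Store $i$ holds $B_i(n)\in[0,C_i]$ at the end of slot $n$, and $B(0)=0$. The net charge $\delta(n)$ is supply minus demand. It satisfies $|\delta(n)|\le D$ and has mean $\mu>0$. The unserved demand is $l_u(n)$, where $0\le l_u(n)\le[-\delta(n)]^+$. An *underflow* occurs if $l_u(n)>0$.

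For $x\in\mathbb R^N$, the content and the leakage of the first $k$ stores are
$$Y_k(x)=\sum_{i\le k}x_i,\qquad L_k(x)=\sum_{i\le k}\gamma_ix_i=\gamma_kY_k(x)+\sum_{j<k}(\gamma_j-\gamma_{j+1})Y_j(x).\tag{1}$$
Thus $L_k$ is nondecreasing in $Y_1,\dots,Y_k$.

**Cascade.** Store 1 is attached to the supply and the load. Store $k+1$ can pass at most $p_k$ per slot to store $k$, where $p_1>\dots>p_N=0$. Flow in the other direction is unrestricted, and energy may be discarded. The energy available to the first $k$ stores is
$$A_k(n)=\sum_{i\le k}\bar\gamma_iB_i(n-1)+p_k+\delta(n),$$
and the constraints are
$$Y_k(B(n))\le A_k(n)+l_u(n),\qquad k=1,\dots,N.\tag{2}$$
For $N=1$, choosing $l_u(n)$ minimal and then $B(n)$ maximal gives the leakage queue of [1].

**Common bus.** All stores are attached to the load and may charge one another. Store $i$ delivers at most $P_i>0$ per slot:
$$\sum_i\max\{B_i(n)-\bar\gamma_iB_i(n-1),\,-P_i\}\le\delta(n)+l_u(n).\tag{3}$$
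Here we put $p_k=\sum_{i>k}P_i$ for $0\le k\le N$, and assume $\delta(n)\ge-p_0$, so that the total power covers the peak deficit. Taking the first entry of the maximum for $i\le k$ and the second for $i>k$ shows that (3) implies (2).

A policy is *causal* if $B(n)$ and $l_u(n)$ are measurable with respect to the information $\mathcal F_n$ available in slot $n$, which includes $\delta(n)$. We write $\pi^*$ for the infimum over causal policies of
$$\limsup_{T\to\infty}\frac1T\sum_{n=1}^T\Pr(l_u(n)>0).$$

Except in Section V, the $\delta(n)$ are i.i.d., $\delta(n+1)$ is independent of $\mathcal F_n$, and
$$\Pr(\delta<-p_1)>0.\tag{4}$$
Condition (4) says that some deficits cannot be met without store 1.

### B. The reserve curve

Let $\Lambda(\theta)=\log \mathrm E[e^{-\theta\delta}]$. For $-p_1\le\ell<\mu$, let $\theta(\ell)$ be the unique positive root of $\Lambda(\theta)+\theta\ell=0$, and put $\theta_1=\theta(-p_1)$. Define
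$$g(\ell)=\inf\{t>0:\ t\Lambda(1/t)+\ell\le0\},\qquad \ell<\mu .$$
Since $t\Lambda(1/t)$ is convex in $t$, the function $g$ is convex. It is also nondecreasing and finite, hence locally Lipschitz. On $[-p_1,\mu)$ it equals $1/\theta(\ell)$ and is strictly increasing. It vanishes at $\ell$ if $\delta\ge\ell$ almost surely.

One can read $g(\ell)$ as the extra energy that buys a factor $e$ of reliability under a constant drain $\ell$.

The reserve curve $r(v)\in\mathbb R^N$ assigns contents to each *level* $v\ge0$. Write
$$R_k(v)=Y_k(r(v)),\qquad \ell_k(v)=L_k(r(v))-p_k .$$
Call a store $i\ge2$ *saturated* at level $v$ if $r_i(v)=C_i$. Let $\hat k=\hat k(v)$ be the largest $j\ge k$ such that stores $k+1,\dots,j$ are all saturated. The curve is the solution of
$$R_k'(v)=g\big(\ell_{\hat k}(v)\big),\qquad R_k(0)=0,\qquad k=1,\dots,N,\tag{5}$$
with derivatives taken from the right. It ends at
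$$v^*=\text{the first level at which } r_1(v)=C_1\ \text{ or }\ \ell_N(v)=\mu .$$
We assume $\gamma_1>0$ or $C_1<\infty$, which makes $v^*$ finite.

**Lemma 1.** *The curve is well defined on $[0,v^*)$. Each $r_i$ increases strictly until it saturates, and is constant afterwards. The functions $R_k$ and $\ell_k$ are convex, and $1/\theta_1\le R_k'\le g(\ell_N)$. Moreover, $\gamma_1v^*\le\theta_1\mu$.*

*Proof.* Between saturation events, (5) has a locally Lipschitz right-hand side, which is bounded while $\ell_N$ stays away from $\mu$. As long as $r\ge0$, we have $-p_1\le\ell_1<\dots<\ell_N$. Subtracting consecutive equations gives $r_k'=0$ for a saturated store, and
$$r_k'=g(\ell_{\hat k})-g(\ell_{k-1})>0$$
otherwise, with the last term omitted for $k=1$. Hence $r$ stays nonnegative and there are at most $N-1$ saturation events.

The index $\hat k$ and every $\ell_j$ are nondecreasing in $v$, so $R_k$ is convex. By (1), so is $\ell_k$. Finally, $\mu\ge\ell_N(v)\ge\gamma_1R_1(v)\ge\gamma_1v/\theta_1$. ∎

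### C. Main result

**Theorem 1.** *Let $\delta(n)$ be bounded and i.i.d., with positive mean, and assume (4). There is a constant $K$, depending only on the distribution of $\delta$ and on $p_1$, with the following properties.*

*(a) Every causal policy for the cascade or the bus satisfies, for all $T\ge1$,*
$$\frac1T\sum_{n=1}^T\mathrm E[l_u(n)]\ \ge\ \frac{e^{-v^*}}{K(2+v^*)^4}.$$

*(b) For the cascade, there is an explicit causal policy with*
$$\limsup_{n\to\infty}\Pr(l_u(n)>0)\ \le\ \big(K(2+v^*)^3\big)^N e^{-v^*}.$$
*The same holds for the bus, provided that no store saturates below level $v^*$.*

Since $l_u(n)\le D\,\mathbb 1_{l_u(n)>0}$, both bounds apply to the underflow probability and to the expected unserved energy. Whenever (b) applies,
$$|\log\pi^*+v^*|=O\big(N\log(2+v^*)\big).$$

The two ways in which the curve can end generalize the two regimes of [1]. If store 1 fills first, the system is capacity-dominated. If the total leakage reaches the mean surplus first, it is leakage-dominated. For $N=1$ and $\gamma>0$, one formula covers both:
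$$v^*=\frac1\gamma\int_0^{\min\{\gamma C,\,\mu\}}\theta(\ell)\,d\ell.\tag{6}$$
The martingale bound of [1] has the smaller exponent $C\,\theta(\gamma C)$.

## IV. Probabilistic Bounds

Throughout this section, $c>0$ and $K$ depend only on the distribution of $\delta$ and on $p_1$. Their values may change from line to line.

### A. Truncating the curve

Fix $\eta\in(0,1/2]$, and put
$$\theta_\eta=\theta((1-\eta)\mu),\qquad \bar v=\sup\{v<v^*:\ell_N(v)\le(1-\eta)\mu\}.$$
Beyond $\bar v$, replace the curve by the ray whose slopes are given by (5) at $\bar v$. All $R_k$ and $\ell_k$ remain convex, and $1/\theta_1\le R_k'\le1/\theta_\eta$ on $[0,\infty)$.

If $\ell_N(\bar v)=(1-\eta)\mu$, define $\hat v$ by $\ell_N(\hat v)=(1+\eta)\mu$. Otherwise $r_1(\bar v)=C_1$, and we put $\hat v=\bar v$. Since $\ell_N$ is convex and $\ell_N(0)=0$,
$$(1-\eta)v^*\le\bar v\le v^*,\qquad \hat v\le\frac{1+\eta}{1-\eta}\,v^*.\tag{7}$$

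**Lemma 2.** *There is $\varepsilon\in(0,1]$ such that, for all $\ell\in[-p_1,(1-\eta)\mu]$,*
$$\Lambda(s)+s\ell\ge\varepsilon\quad\text{if } s=(1+\eta)\theta(\ell),\tag{8}$$
$$\Lambda(s)+s\ell\le-\varepsilon\quad\text{if } s=(1-\eta)t \text{ with } \theta_\eta/2\le t\le\theta(\ell).\tag{9}$$
*For i.i.d. net charge, one can take $\varepsilon=c\eta^3$.*

*Proof.* The convex function $f(s)=\Lambda(s)+s\ell$ is negative on $(0,\theta(\ell))$ and positive beyond. The first claim follows by compactness.

In the i.i.d. case, $0<\sigma^2\le\Lambda''\le D^2$ on $[0,2\theta_1]$ for some $\sigma$. The upper bound gives $\theta_\eta\ge2\eta\mu/D^2$. By the lower bound, $f(s)-\frac{\sigma^2}2s(s-\theta(\ell))$ is convex on this interval. It vanishes at $0$ and $\theta(\ell)$, so it is nonpositive between these points and nonnegative beyond. This gives (8) and (9) for any $\varepsilon\le\sigma^2\eta\theta_\eta^2/16$. ∎

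### B. A lower bound for all causal policies

Define the level of a state $x$ by
$$z(x)=\min_kR_k^{-1}(Y_k(x)),$$
and write $z(n)=z(B(n))$. Since $Y_j(x)\ge R_j(z(x))$ for all $j$, (1) gives
$$L_k(x)-p_k\ge\ell_k(z(x))\quad\text{for every }k.\tag{10}$$
In words, no state leaks less than the point of the curve at its level.

**Lemma 3.** *Let $z=z(n)$, and let $k$ be the largest index attaining the minimum in its definition. Put $\ell=\ell_k(z)$ and $t=\theta(\ell_k(\min\{z,\bar v\}))$. Then $R_k'(z)=1/t$, and under any policy*
$$z(n+1)\le z+t\big(\delta(n+1)+l_u(n+1)-\ell\big).$$

*Proof.* Suppose that store $k+1$ is saturated at level $\min\{z,\bar v\}$. Then
$$Y_{k+1}(B(n))\le R_k(z)+C_{k+1}=R_{k+1}(z),$$
so $k+1$ also attains the minimum, a contradiction. Hence $\hat k=k$ and $R_k'(z)=1/t$.

By (2) and (10),
$$R_k(z(n+1))\le Y_k(B(n+1))\le R_k(z)+\delta(n+1)+l_u(n+1)-\ell .$$
By convexity, the left side is at least $R_k(z)+(z(n+1)-z)/t$. ∎

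*Proof of Theorem 1(a).* Put $\lambda=1+\eta$ and
$$\Psi(n)=\exp(-\lambda\min\{z(n),\hat v\})\in[e^{-\lambda\hat v},1].$$
If $z(n)>\hat v$, then $\Psi(n+1)\ge\Psi(n)$.

If $z(n)\le\hat v$, then $\ell\le2\mu$ and $t\le\theta_1$ in Lemma 3. With $e^{-x}\ge1-x$, we obtain
$$\Psi(n+1)\ge\Psi(n)\,e^{\lambda t(\ell-\delta(n+1))}-K\,l_u(n+1).$$
Since $\ell\ge\ell_k(\min\{z,\bar v\})$, (8) shows that the exponential factor has conditional expectation at least $e^\varepsilon$.

Let $U_T=\sum_{n=1}^T\mathrm E[l_u(n)]$ and $M_T=\sum_{n=0}^{T-1}\Pr(z(n)\le\hat v)$. Summing over $n$ and using $\Psi(T)\le1=\Psi(0)$ gives
$$\varepsilon e^{-\lambda\hat v}M_T\le KU_T.\tag{11}$$

We next claim that
$$M_T\ge\eta T/2-U_T/\mu.\tag{12}$$
If $\hat v=\bar v$, then $z(n)\le R_1^{-1}(C_1)=\hat v$ for all $n$, so $M_T=T$. Otherwise, (10) shows that $L_N(B(n))\ge(1+\eta)\mu$ whenever $z(n)>\hat v$. Summing (2) for $k=N$ over time gives
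$$(1+\eta)\mu\,(T-M_T)\le\sum_{n=0}^{T-1}\mathrm E[L_N(B(n))]\le\mu T+U_T,$$
which implies (12).

Together, (11) and (12) give $U_T/T\ge c\,\eta\,\varepsilon\, e^{-\lambda\hat v}$. Choose $\eta=1/(2+v^*)$. By (7), $\lambda\hat v\le(1+7\eta)v^*\le v^*+7$, and $\eta\varepsilon=c\eta^4$. ∎

### C. Two policies

Both policies refill the leakiest stores first, but only until their level catches up with that of the stores behind them. The next lemma lists the properties that we need.

**Lemma 4.** *For the cascade, and for the bus if no store saturates below $v^*$, there is a causal policy with levels*
$$0\le z_1(n)\le\dots\le z_N(n)\le z_{N+1}(n):=\bar v$$
*and there are convex functions $W_k$ on $[0,\bar v]$, with $W_k(0)=0$ and $\bar\gamma_1g(\ell_k)\le W_k'\le1/\theta_\eta$, such that:*

1. *$A_k(n)\ge W_k(z_k(n-1))+p_k+\delta(n)$ for all $k$.*
2. *If $l_u(n)>0$, then $A_k(n)<0$ for some $k$.*
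3. *If $z_k(n)<\zeta\le z_{k+1}(n)$, then $A_k(n)<W_k(\zeta)+\ell_k(\zeta)+p_k$.*

*Proof for the cascade.* Let $\tilde r_i=(\bar\gamma_1/\bar\gamma_i)\,r_i\le r_i$ and $\tilde R_k=Y_k(\tilde r)$. Put
$$W_k=\sum_{i\le k}\bar\gamma_i\tilde r_i=\bar\gamma_1R_k .$$
This function has the stated properties by (5) and Lemma 1.

In slot $n$, the policy sets $l_u(n)=[-\min_kA_k(n)]^+$. This is admissible because $A_k(n)\ge\delta(n)$, and it gives property 2. Then, for $k=N,\dots,1$, the policy defines $z_k(n)$ and $B(n)$ by
$$Y_k(B(n))=\tilde R_k(z_k(n))=\min\big\{A_k(n)+l_u(n),\ \tilde R_k(z_{k+1}(n))\big\}.$$
The levels are ordered and (2) holds.

We check the capacity constraints. Clearly $B_1(n)=r_1(z_1(n))\in[0,C_1]$. For $k\ge2$, the ordering gives $B_k(n)\ge0$. If $z_{k-1}(n)=z_k(n)$, then $B_k(n)=\tilde r_k(z_k(n))\le C_k$. Otherwise $Y_{k-1}(B(n))=A_{k-1}(n)+l_u(n)$, and
$$B_k(n)\le A_k(n)-A_{k-1}(n)\le B_k(n-1)\le C_k .$$

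At any time, $Y_j(B)\le\tilde R_j(z_k)$ for $j\le k$, with equality for $j=k$. By (1), $L_k(B)\le L_k(\tilde r(z_k))$. Therefore $\sum_{i\le k}\bar\gamma_iB_i\ge W_k(z_k)$, which is property 1.

In the situation of property 3, the minimum is attained by its first entry, so $A_k(n)<\tilde R_k(\zeta)$. Since $\bar\gamma_1/\bar\gamma_i\le\bar\gamma_1+\gamma_i$, we have $\tilde R_k\le W_k+\ell_k+p_k$. ∎

*Proof for the bus.* Put $\ell_0=-p_0$, so that $g(\ell_0)=0$. As no store saturates, (5) reads
$$r_i'=g(\ell_i)-g(\ell_{i-1})=\sigma_i(v)\,(\gamma_ir_i+P_i),$$
where $\sigma_i(v)$ is the slope of the chord of $g$ over $[\ell_{i-1}(v),\ell_i(v)]$. By convexity of $g$, this slope is nondecreasing in both $i$ and $v$. In particular, each $r_i$ is convex. Hence $W_k=\sum_{i\le k}\bar\gamma_ir_i$ has the stated properties, and $W_k+\ell_k+p_k=R_k$.

*The policy.* Let $b_i=[\bar\gamma_iB_i(n-1)-P_i]^+$ be what remains in store $i$ after discharging at full power. Set $l_u(n)=[\sum_ib_i-A_N(n)]^+$. Let $w$ be the largest number in $[0,\bar v]$ with
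$$\sum_i\max\{b_i,r_i(w)\}\le A_N(n)+l_u(n),\tag{13}$$
and put $B_i(n)=\max\{b_i,r_i(w)\}$. This satisfies (3), $B_i(n)\le r_i(\bar v)\le C_i$, and $l_u(n)\le[-\delta(n)]^+$.

*The stores stay ordered.* Let $y_i(n)=r_i^{-1}(B_i(n))$ and $f_i=r_i^{-1}(b_i)$. We show by induction on $n$ that $f_i$ and $y_i(n)=\max\{f_i,w\}$ are nondecreasing in $i$. Define
$$\tau_i(x)=\int_0^x\frac{du}{\gamma_iu+P_i},\qquad h_i=-\frac{\log\bar\gamma_i}{\gamma_i},$$
with $h_i=1$ if $\gamma_i=0$. Then $h_1\ge\dots\ge h_N$. Direct calculation gives
$$\tau_i(b_i)=[\tau_i(B_i(n-1))-h_i]^+,\qquad \tau_i(r_i(v))=\int_0^v\sigma_i .$$
Thus $f_i$ is the least $f\in[0,y_i(n-1)]$ with $\int_f^{y_i(n-1)}\sigma_i\le h_i$.

If $f_{i+1}\ge y_i(n-1)$, then $f_i\le f_{i+1}$ trivially. Otherwise, the induction hypothesis gives
$$\int_{f_{i+1}}^{y_i(n-1)}\sigma_i\le\int_{f_{i+1}}^{y_{i+1}(n-1)}\sigma_{i+1}\le h_{i+1}\le h_i,$$
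and again $f_i\le f_{i+1}$.

*The three properties.* Put $z_k(n)=R_k^{-1}(Y_k(B(n)))$. Then $w\le z_k(n)\le y_k(n)\le y_{k+1}(n)$, which implies $z_k(n)\le z_{k+1}(n)$. Property 1 follows from (1) as for the cascade.

The stores with $b_i=0$ form an initial segment $\{1,\dots,k\}$. If $l_u(n)>0$, then $\sum_ib_i>A_N(n)$, which says that $A_k(n)<0$. The case $k=0$ is excluded by $\delta(n)\ge-p_0$. This is property 2.

Finally, suppose $z_k(n)<\zeta\le z_{k+1}(n)$. Then $w<\bar v$, so (13) is an equality. If $k<N$, then $f_{k+1}>w$, because otherwise $y_1(n)=\dots=y_{k+1}(n)=w$ and $z_k(n)=z_{k+1}(n)$. Hence every store $i>k$ discharges exactly $P_i$. It follows that
$$A_k(n)\le A_k(n)+l_u(n)=R_k(z_k(n))<R_k(\zeta),$$
which is property 3. ∎

### D. Martingale analysis

We trace an underflow backward in time. The group of stores responsible for it can only grow as we go back, so there are polynomially many cases for each duration.

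*Proof of Theorem 1(b).* If $\gamma_1>1/2$, then $v^*\le2\theta_1\mu$ and the bound is trivial for large $K$. Assume $\gamma_1\le1/2$, and use the policy of Lemma 4. Extend each $W_k$ by its tangents at $0$ and $\bar v$ to a convex increasing bijection of $\mathbb R$. At $\bar v$, the symbol $W_k'$ denotes the left derivative.

Fix $n$. For a deterministic sequence $\mathbf k=(k_1\le\dots\le k_m)$ in $\{1,\dots,N\}$ with $m\le n$, define $\zeta_0=0$ and
$$W_{k_j}(\zeta_j)=W_{k_j}(\zeta_{j-1})+\ell_{k_j}(\zeta_{j-1})-\delta(n-j+1),\tag{14}$$
for as long as $\zeta_{j-1}\in[0,\bar v]$. Let $G_{\mathbf k}$ be the event that $\zeta_0,\dots,\zeta_{m-1}\in[0,\bar v]$.

*Claim: if $l_u(n)>0$, there is a sequence $\mathbf k$ for which $G_{\mathbf k}$ holds and either $\zeta_m>\bar v$, or $m=n$ and $\zeta_m>0$.*

By properties 1 and 2 and $\ell_k(0)=-p_k$, there is $k_1$ with $z_{k_1}(n-1)<\zeta_1$. Suppose that $z_{k_j}(n-j)<\zeta_j$, so that $\zeta_j>0$. If $\zeta_j>\bar v$ or $j=n$, stop. Otherwise let $k_{j+1}\ge k_j$ be the largest $k$ with $z_k(n-j)<\zeta_j$. Properties 3 and 1, applied in slot $n-j$ with $\zeta=\zeta_j$, give $z_{k_{j+1}}(n-j-1)<\zeta_{j+1}$. This proves the claim.

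Now fix $\mathbf k$. By (14) and convexity,
$$\bar\gamma_1(\zeta_j-\zeta_{j-1})\le t\,\big(\ell-\delta(n-j+1)\big),\qquad \ell=\ell_{k_j}(\zeta_{j-1}),\quad t=\frac{\bar\gamma_1}{W_{k_j}'(\zeta_{j-1})}.$$
Here $\theta_\eta/2\le t\le\theta(\ell)$, and both $t$ and $\ell$ depend only on net charges after slot $n-j+1$. Put $\lambda'=(1-\eta)\bar\gamma_1$. Applying (9) and conditioning successively gives
$$\mathrm E\big[e^{\lambda'\zeta_m};\,G_{\mathbf k}\big]\le e^{-\varepsilon m}.\tag{15}$$

There are $\binom{m+N-1}{N-1}$ sequences of length $m$. The claim, Markov's inequality, and the binomial series yield
$$\Pr(l_u(n)>0)\le\frac{e^{-\lambda'\bar v}}{(1-e^{-\varepsilon})^N}+\binom{n+N-1}{N-1}e^{-\varepsilon n}.\tag{16}$$
The last term vanishes as $n\to\infty$.

Choose $\eta=1/(2+v^*)$, so that $\varepsilon=c(2+v^*)^{-3}$. By (7) and Lemma 1,
$$\lambda'\bar v\ge(1-2\eta-\gamma_1)v^*\ge v^*-2-\theta_1\mu .$$
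Substituting into (16) completes the proof. ∎

## V. Dependent Net Charge

Let $\delta(n)$ now be stationary and bounded, with mean $\mu>0$. Write $S=\delta(n+1)+\dots+\delta(n+J)$. Assume that, for each $\theta\ge0$,
$$\frac1J\log\mathrm E[e^{-\theta S}\mid\mathcal G]\longrightarrow\Lambda(\theta)\qquad(J\to\infty),\tag{17}$$
uniformly in $n$ and outside a null set. This is required both for $\mathcal G=\mathcal F_n$ and for $\mathcal G=\sigma(\delta(m):m>n+J)$. Assume also that $\Lambda'(0+)=-\mu$, and replace (4) by the condition that $\Lambda(\theta)>\theta p_1$ for some $\theta>0$. The reserve curve is defined from this $\Lambda$.

By the Perron–Frobenius theorem, (17) and $\Lambda'(0+)=-\mu$ hold for any function of a stationary irreducible finite Markov chain, periodic or not. For such inputs, and for i.i.d. inputs, they remain true if $\mathcal F_n$ reveals a fixed number of future slots.

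**Theorem 2.** *Under these assumptions, fix the input process, its filtration, $N$, and $p_1$. Then*
$$\frac{\log\pi^*}{v^*}\to-1\qquad\text{as }v^*\to\infty,$$
*uniformly in the remaining parameters. This holds for the cascade, and for the bus if no store saturates below $v^*$.*

*Proof.* Lemmas 1, 3, and 4, the first part of Lemma 2, and (12) do not use independence. Fix $\eta$. The functions in (17) are $D$-Lipschitz in $\theta$, so they converge uniformly on $[0,2\theta_1]$. Choose $J\ge4/\varepsilon$ such that the error there is at most $\varepsilon/2$.

Constants may now depend on $\eta$, $J$, and $N$. By Lemma 1, $\gamma_1=O(1/v^*)$, and therefore
$$0\le\ell_k'\le\gamma_1R_N'=O(1/v^*).\tag{18}$$

*Lower bound.* Suppose $z=z(n)\le\hat v$, and take $k,\ell,t$ from Lemma 3. We claim that
$$z(n+J)\le z+t\Big(S+\sum_{j=1}^Jl_u(n+j)-J\ell\Big)+O(1/v^*).\tag{19}$$
By Lemma 3, the level rises by at most $2\theta_1D$ per slot. Also $t(S-J\ell)\ge-3\theta_1DJ$. Hence (19) holds if the level falls below $z-5\theta_1DJ$ during the block.

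Otherwise, (10) and (18) give $L_k(B)-p_k\ge\ell-O(1/v^*)$ throughout the block. Summing (2) and using the convexity of $R_k$ then gives (19).

By (8), (17), and (19), for large $v^*$,
$$\mathrm E[\Psi(n+J)\mid\mathcal F_n]\ge2\Psi(n)-K\sum_{j=1}^J\mathrm E[l_u(n+j)\mid\mathcal F_n]\quad\text{on }\{z(n)\le\hat v\}.$$
On the complement, $\Psi(n+J)\ge\Psi(n)$. Summing over $n$ gives $e^{-\lambda\hat v}M_T\le KJ\,U_{T+J}+J$. With (12), this yields $\pi^*\ge c\,e^{-\lambda\hat v}$.

*Upper bound.* The claim in Section IV-D is pathwise and still holds. Fix $\mathbf k$, and divide $1,\dots,m$ into blocks of length $J$. On $G_{\mathbf k}$, each step of (14) changes $\zeta$ by $O(1)$. At most $N$ blocks are incomplete or contain a change of index, and together they contribute $O(1)$ to $\zeta_m$.

In any other block, with index $k$, summing (14) and using (18) gives
$$W_k(\zeta_{j+J})-W_k(\zeta_j)\le J\ell_k(\zeta_j)-S+O(1/v^*),$$
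where $S$ is the sum of the net charges in that block. By convexity, (9), and (17) conditioned on the future, the block contributes a factor of at most $e^{-\varepsilon J/2+O(1/v^*)}\le e^{-1}$ to the expectation in (15). That expectation is thus at most $Ke^{-m/J}$, and the union bound gives $\pi^*\le Ke^{-\lambda'\bar v}$.

By (7), both $\lambda\hat v/v^*$ and $\lambda'\bar v/v^*$ are within $O(\eta)+o(1)$ of one, with an absolute constant in the first term. Let $v^*\to\infty$ and then $\eta\to0$. ∎

## VI. Dimensioning and Forecasts

### A. The cheapest capacities

Let $\gamma_1>0$, and fix the power limits. Write $r^\infty$, $R_k^\infty$, and $v_\infty$ for the curve and its final level when all capacities are infinite. In this case (5) is triangular:
$$(R_k^\infty)'=g\Big(\gamma_kR_k^\infty+\sum_{j<k}(\gamma_j-\gamma_{j+1})R_j^\infty-p_k\Big).\tag{20}$$

**Corollary 1.** *Every capacity vector $C$ satisfies $v^*(C)\le v_\infty$. Let $0<v<v_\infty$. If $v^*(C)\ge v$, then*
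$$C_1+\dots+C_k\ge R_k^\infty(v),\qquad k=1,\dots,N.$$
*The vector $C=r^\infty(v)$ has $v^*(C)=v$, attains all these bounds at once, and has no saturation below $v$. It therefore minimizes $\sum_ia_iC_i$ subject to $v^*(C)\ge v$, for all prices $a_1\ge\dots\ge a_N\ge0$.*

*Proof.* For any capacities, (5) gives $R_k'\ge g(\ell_k)$. Suppose that $R_j\ge R_j^\infty$ for $j<k$. By (1), $R_k$ is then a supersolution of the scalar equation (20), so $R_k\ge R_k^\infty$. By induction this holds for all $k$. Hence $\ell_N\ge\ell_N^\infty$ and $v^*(C)\le v_\infty$. Also $R_k\le C_1+\dots+C_k$, which gives the stated bounds.

For $C=r^\infty(v)$, the two curves agree up to $v$, where store 1 fills. The last claim follows by summation by parts. ∎

Theorem 1 turns this into a design rule for both topologies. For a small target underflow probability $q$, every causal design needs the cumulative capacities $R_k^\infty(v)$ at a level
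$$v=\log(1/q)-O(\log\log(1/q)).$$
Conversely, $C=r^\infty(v)$ meets the target at a level $v=\log(1/q)+O(N\log\log(1/q))$, provided that this level is below $v_\infty$. The price ordering describes the common situation in which fast stores are both leakier and more expensive per unit of energy.

Up to polynomial factors in $v_\infty$, the probability $e^{-v_\infty}$ is a floor that no capacities and no causal policy can beat. If $\gamma_N>0$, the floor is reached with the finite capacities $r^\infty(v_\infty)$, whose total leakage equals $\mu$. This vector replaces the threshold $\mathrm E[\delta]/\gamma$ of [1].

### B. The value of foresight

If all leakage ratios are equal, foresight cannot postpone the first underflow of a cascade. Indeed, the feasible vectors $(Y_k(B(n)))_k$ then form a set that is closed under coordinatewise maxima and grows with $(Y_k(B(n-1)))_k$. Always choosing its greatest element is causal and dominates every other choice.

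With unequal ratios the situation is different. A causal controller must pay for its fast reserve all the time, whereas a controller with foresight can fill it just before it is needed.

**Theorem 3.** *Consider a cascade with $N=2$, $\gamma_1=\gamma$, $\gamma_2=0$, infinite capacities, and $p_1=p$, under the assumptions of Theorem 1. Let $\pi^{\mathrm f}$ be the analogue of $\pi^*$ for policies that know the entire input. Then*
$$\lim_{\gamma\to0}\gamma\log\frac1{\pi^*}=\int_{-p}^{\mu-p}\theta(\ell)\,d\ell,\qquad \liminf_{\gamma\to0}\gamma\log\frac1{\pi^{\mathrm f}}\ge\int_{-p}^{\mu}\theta(\ell)\,d\ell .$$
*The ratio of the two integrals can be arbitrarily large.*

*Proof.* Here $\ell_1=\gamma R_1-p$ and $\ell_2=\gamma R_1$, so the curve ends when $\ell_1=\mu-p$. Integrating $R_1'=g(\ell_1)$ and applying Theorem 1 gives the first limit.

For the second, fix $\alpha\in(0,\mu+p)$ and put $b=(\mu+p-\alpha)/\gamma$. Let $X(n)$ be a single leakage queue with capacity $b$, ratio $\gamma$, and net charge $\delta(n)+p$. For $N=1$, the policy of Lemma 4 is a leakage queue with capacity at most $b$, and it underflows whenever $X$ does. By Theorem 1 and (6), the long-run underflow probability of $X$ is at most
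$$\exp\Big(-\frac{1+o(1)}\gamma\int_{-p}^{\mu-\alpha}\theta(\ell)\,d\ell\Big).$$

Define the reserve needed in store 1 by the backward recursion
$$Z(n-1)=\min\big\{b,\ [Z(n)-\delta(n)-p]^+/\bar\gamma_1\big\}.$$
Take the stationary solution obtained as the increasing limit of solutions started from zero at ever later times. Since $Z\le b$,
$$Z(n-1)-\gamma b\le\big[(Z(n)-\gamma b)+\mu-\alpha-\delta(n)\big]^+ .$$
Thus $Z-\gamma b$ is dominated by the supremum of a random walk with bounded increments and drift $-\alpha$, whose law does not depend on $\gamma$. It follows that $\gamma\,\mathrm E[Z]<\mu$ for small $\gamma$. By the ergodic theorem,
$$Q(n)=\sum_{m=1}^n\big(\delta(m)-\gamma Z(m-1)\big)\to\infty\quad\text{almost surely.}$$

By (4), $X$ visits zero infinitely often. Let $n_0$ be the first time such that $X(n_0)=0$ and $Q(n)\ge b$ for all $n\ge n_0$. Until $n_0$, leave all deficits unserved and put all surplus in store 2. Afterwards, let $l_u(n)$ be the underflow of $X$, set $B_1(n)=\min\{X(n),Z(n)\}$, and keep all remaining energy in store 2.

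We check feasibility. If $X(n-1)\le Z(n-1)$, then (2) for $k=1$ follows from the recursion for $X$. Otherwise $Z(n-1)<b$, and it follows from $\bar\gamma_1Z(n-1)+p+\delta(n)\ge Z(n)$. For $k=2$, (2) holds with equality. Also $Y_2(B(n))\ge Q(n)\ge b\ge B_1(n)$, so $B_2(n)\ge0$.

After $n_0$, this policy underflows only when $X$ does. Letting $\gamma\to0$ and then $\alpha\to0$ proves the second bound.

Finally, let $\delta=\mu\pm1$ with equal probabilities, let $p=1/2$, and let $\mu\to0$. The first integral is at most $\mu\theta_1$, which tends to zero. The second is at least $\int_{-1/2}^0\theta(\ell)\,d\ell$, which stays bounded away from zero. ∎

## VII. Conclusions

We analyzed hybrid storage as a system of coupled leakage queues with discharge limits. For a cascade with bounded i.i.d. input, the reserve curve determines the least underflow probability up to factors polynomial in its exponent, and it specifies a policy that attains this bound. For the dependent inputs of Section V, we determined only the leading term of the exponent. For both the cascade and the common bus, the curve gives the reliability floor and the cheapest capacities under ordered prices.

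Several questions remain open. On a common bus whose stores saturate before the curve ends, Theorem 1(a) still holds, but we have no matching policy. Conversion losses and charging limits introduce trade-offs that the curve does not capture. It would also be useful to know how the exponent moves between the two values in Theorem 3 when the forecast horizon is of order $1/\gamma$.
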